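\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\transp}{^{\mathsf T}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Note on Estimating the Spectral Norm\\ Without Trace Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Magdon-Ismail's theorem on
estimating the spectral norm to relative error by row sampling and power
iteration. The matrix concentration inequality in the usual argument is
replaced by a regrouping of a product of orthogonal projections.
\end{abstract}

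\section{Introduction}

Let $A\in\R^{n\times d}$ have $\nnz(A)$ non-zero entries and spectral norm
$\norm{A}$. The task is to find $\norm{A}^2$ to within relative error
$\epsilon$, failing with probability at most $\delta$, where
$0<\epsilon,\delta<1$. \citet{magdon2011} solved it quickly by running the
power method on a random sample of the rows. We reprove his theorem from
scratch. The tools are submultiplicativity of the operator norm and
Markov's inequality.

The original proof has two parts. One analyzes the power method from a
random start, a subject going back to \citet{dixon1983} and
\citet{kuczynski1992}; \citet[\S3.1]{kireeva2024} give a modern account.
The deeper part shows that sampling preserves the norm, and is imported from
\citet{magen2010} and \citet{magdon2010}. Today one would quote a matrix
Chernoff bound, which rests on the Golden--Thompson inequality
\citep{ahlswede2002,oliveira2010} or on Lieb's concavity theorem
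\citep{tropp2012}. The more elementary routes we know of also pass through
trace inequalities. \citet{mackey2014} combine one with exchangeable pairs,
\citet{tropp2015} uses one to prove a matrix Khintchine inequality and then
symmetrizes, and \citet{boedihardjo2015} uses the Schatten--H\"older and
Araki--Lieb--Thirring inequalities. We need none of these. The running time
is expressed through
\[
\tau=\min\left\{
\frac{\nnz(A)}{\epsilon}\log\frac{2d}{\delta},\;
\frac{d^2}{\epsilon^3}\log^2\frac{2d}{\delta}\right\},
\]
where arithmetic on reals (including roots) and drawing a uniform or normal
variate have unit cost.

\begin{theorem}\label{thm:main}
A randomized algorithm computes, in time $O(\nnz(A)+\tau)$, a number
$\tilde\sigma^2$ such that, with probability at least $1-\delta$,
\[
(1-\epsilon)\norm{A}^2\le\tilde\sigma^2\le(1+\epsilon)\norm{A}^2 .
\]
\end{theorem}

This is Theorem~1 of \citet{magdon2011}, with the $1/\epsilon$ removed from
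inside the logarithms. (The upper factor is misprinted there as
$1-\epsilon$.) One argument gives both terms of $\tau$.

The sampling scheme is the one in that paper, and the estimator, the $k$th
root of a random quadratic form in a $k$th power, is essentially that of
\citet{dixon1983}. This estimator needs no splitting of the spectrum and no
$\chi^2$ estimates, and its upper tail is controlled by a single moment of
the sampled matrix (Corollary~\ref{cor:moment}). The closest earlier result
is that of \citet{boedihardjo2015}, which implies the trace form of this
moment bound. What we contribute is its proof, through
Lemma~\ref{lem:word}. Two ideas in that proof have precedents.
\citet{bandeira2026} let a Gaussian random matrix act as an operator on
random vectors, and point to other recent uses of this viewpoint. Charging a
square root to each of two occurrences of an index is in the spirit of the
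bound for pairings in \citet{buchholz2001}.

\section{Estimating the Spectral Norm from One Moment}

Zero rows and columns can be ignored, so assume that there are none; then
$n,d\le\nnz(A)$. Put
\[
M=\frac{A\transp A}{\norm{A}_F^2},\qquad
\lambda=\norm{M}=\frac{\norm{A}^2}{\norm{A}_F^2},\qquad
k=\left\lceil\frac4\epsilon\ln\frac{d+2}{\delta}\right\rceil,\qquad
r=\left\lceil\frac{2dk}{\epsilon}\right\rceil .
\]
Since $\tr M=1$, we have $\lambda\ge1/d$, and hence
\begin{equation}\label{eq:r}
k/r\le\epsilon\lambda/2 .
\end{equation}
Draw a row $a\transp$ of $A$ with probability $\norm{a}^2/\norm{A}_F^2$, and
let $X=aa\transp/\norm{a}^2$. Then $X$ is an orthogonal projection and
$\Exp X=M$. Let $X_1,\ldots,X_r$ be independent copies of $X$. Here is the
algorithm; the matrix $S$ is only applied to vectors and is never formed.

\medskip
\begin{algorithmic}[1]
\STATE If $\nnz(A)\le rd$, take $S=M$. Otherwise sample
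$S=(X_1+\cdots+X_r)/r$.
\STATE Draw an independent $g\sim N(0,I_d)$, compute $Q=g\transp S^kg$, and
return $\tilde\sigma^2=\norm{A}_F^2\,Q^{1/k}$.
\end{algorithmic}
\medskip

The key fact is that every distinct sample in a product contributes a factor
of $\lambda$, however the samples are interleaved.

\begin{lemma}\label{lem:word}
If $i_1,\ldots,i_k\in\{1,\ldots,r\}$ take exactly $m$ distinct values, then
\[
\norm{\Exp[X_{i_1}\cdots X_{i_k}]}\le\lambda^m .
\]
\end{lemma}

\begin{proof}
Consider the finite-dimensional space of $\R^d$-valued functions of
$(X_1,\ldots,X_r)$, with inner product $\Exp[f\transp h]$. Let $P_if=X_if$,
and let $E_if$ be the average of $f$ over $X_i$ with the other samples held
fixed. Both $P_i$ and $E_i$ are orthogonal projections, and $E_i$ commutes
with $E_j$ and $P_j$ for $j\ne i$. As $E_if$ does not depend on $X_i$, we
have $E_iP_iE_if=M\,E_if$. Therefore
\begin{equation}\label{eq:angle}
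\norm{E_iP_i}^2=\norm{P_iE_i}^2=\norm{E_iP_iE_i}\le\lambda ,
\end{equation}
where the equalities are $\norm{B^*}^2=\norm{B}^2=\norm{B^*B}$ for
$B=P_iE_i$.

Relabel the samples so that the distinct indices are $1,\ldots,m$. The
operator
\[
T=(E_1\cdots E_m)\,P_{i_1}\cdots P_{i_k}\,(E_1\cdots E_m)
\]
sends each constant function $x$ to the constant function
$\Exp[X_{i_1}\cdots X_{i_k}]\,x$, so it suffices to show that
$\norm{T}\le\lambda^m$. For each $i$, slide the left copy of $E_i$ inward
until it meets the first $P_i$, and the right copy until it meets the last
$P_i$. For example, the sequence $1,2,1,3,1,2$ gives
\[
T=(E_1P_1)(E_2P_2)(P_1)(E_3P_3E_3)(P_1E_1)(P_2E_2).
\]
An index that occurs once yields the factor $E_iP_iE_i$. A repeated index
yields one factor $E_iP_i$, one factor $P_iE_i$, and possibly some factors
$P_i$, of norm at most $1$. In either case, by \eqref{eq:angle}, the norms
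of the factors belonging to $i$ multiply to at most $\lambda$.
\end{proof}

\begin{corollary}\label{cor:moment}
For either choice of $S$, $\norm{\Exp[S^k]}\le(\lambda+k/r)^k$.
\end{corollary}

\begin{proof}
This is clear for $S=M$. Otherwise expand $(X_1+\cdots+X_r)^k$, bound each
term by Lemma~\ref{lem:word}, and choose $i_1,\ldots,i_k$ in turn. Each
index is either new (at most $r$ choices, of weight $\lambda$) or a repeat
(at most $k$ choices, of weight $1$). The sum is thus at most
$(r\lambda+k)^k$. Divide by $r^k$.
\end{proof}

The accuracy of step~2 is now a question about scalar random variables.

\begin{lemma}\label{lem:estimate}
With probability at least $1-(d+2)e^{-\epsilon k/4}$,
\[
(1-\epsilon)\lambda\le Q^{1/k}\le(1+\epsilon)\lambda .
\]
\end{lemma}

By the choice of $k$, this is the guarantee of Theorem~\ref{thm:main}. As
for the time, the squared row norms and their partial sums cost
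$O(\nnz(A))$. A product with $M$ costs $O(\nnz(A))$ and a product with the
sampled $S$ costs $O(rd)$, so step~2 takes
$O(k\min\{\nnz(A),rd\})=O(\tau)$. When we sample, $r$ binary searches in the
partial sums cost $O(n+rk)=O(\nnz(A)+\tau)$, because $r\ln n\le n+r\ln r$
and $\ln r\le\ln(dk^2)\le3k$. So Theorem~\ref{thm:main} follows once the
lemma is proved.

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Write $\beta=e^{-\epsilon k/4}$.

\emph{Upper bound.} Since $S$ is positive semidefinite, $Q\ge0$. By
Corollary~\ref{cor:moment} and \eqref{eq:r},
$\Exp Q=\tr\Exp[S^k]\le d(1+\epsilon/2)^k\lambda^k$. Markov's inequality
gives
\[
\Prob\left[Q^{1/k}>(1+\epsilon)\lambda\right]
\le d\left(\frac{1+\epsilon/2}{1+\epsilon}\right)^k
\le d(1-\epsilon/4)^k\le d\beta .
\]

\emph{Lower bound.} Put $t=\epsilon/2$. We claim that
$\norm{S}\ge(1-t)\lambda$ except with probability at most $\beta$. This is
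trivial for $S=M$. For the sampled $S$ it is the scalar Chernoff bound along
a unit top eigenvector $v$ of $M$. Indeed, the variables
$y_i=v\transp X_iv\in[0,1]$ are independent with mean $\lambda$, and
$r\norm{S}\ge\sum_iy_i$. From $e^{-ty_i}\le1-(t-t^2/2)y_i$ we get
$\Exp e^{-ty_i}\le e^{-(t-t^2/2)\lambda}$, so Markov's inequality and
\eqref{eq:r} give
\[
\Prob\left[\norm{S}<(1-t)\lambda\right]
\le e^{t(1-t)r\lambda}\,\Exp e^{-t\sum_iy_i}
\le e^{-t^2r\lambda/2}\le\beta .
\]
Now condition on $S$, and let $w$ be a unit top eigenvector of $S$. Then
$g\transp w$ is standard normal, with density below $1/2$, so
$|g\transp w|\ge\beta$ except with probability at most $\beta$. Outside
these two exceptional events, $Q\ge(g\transp w)^2\norm{S}^k$ yields
\[
Q^{1/k}\ge\beta^{2/k}(1-t)\lambda=e^{-t}(1-t)\lambda
\ge(1-t)^2\lambda\ge(1-\epsilon)\lambda .
\]
The three failure probabilities add up to at most $(d+2)\beta$.
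\end{proof}

\end{document}
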